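# A Silent Truce: Learning Over Multiple Tug of War Games Without Communication and in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ players are spread over $K$ games, and that raising one's action lowers the rewards of all others in the same game. Each player sees only its own noisy reward and must reach a Quality of Service (QoS) target. For these Meta Tug-of-War games, Chandak, Bistritz and Bambos proved asymptotic convergence to the targets, using 1-bit broadcasts and a nondegeneracy assumption. We propose the Silent Tug-of-Peace algorithm, which needs neither. With probability 1, it stops after finitely many steps at a profile that meets every target. We also determine the worst-case time needed, up to polylogarithmic factors. If the targets have slack $\delta$, this time scales as $N/\delta^3$ for a single game and as $K2^NN/\delta^3$ for $K\ge2$ games, although there are $K^N$ ways to assign players to games. The lower bound holds even for a central controller, and our algorithm attains it unless the players interfere only very weakly.

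## I. INTRODUCTION

Devices that share a medium get in each other's way. A transmitter that raises its power degrades every other link on its channel, and a sensor that is off more often relays fewer packets for its neighbors. Each device typically needs a minimum level of service. The network must therefore decide who shares a resource with whom and how hard each device pulls on it, often before any control channel exists.

Chandak, Bistritz and Bambos [1] modeled this problem as a *Meta Tug-of-War (Meta-ToW)* game. Their main result [1, Theorem 3] states that their Meta Tug-of-Peace (Meta-ToP) algorithm converges with probability 1, after finitely many game switches, to a profile meeting the QoS requirements. The algorithm relies on a bit that any player can broadcast to all others. The theorem assumes bounded noise and a spectral condition on the Jacobian of the rewards, and it gives no rate. Without communication, [1] covers only a single game, and only with high probability. The fastest possible convergence and better switching mechanisms are left there as open problems.

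We first remove the communication. In every Meta-ToW game whose targets are feasible with some slack, our algorithm (Algorithm 1) reaches a QoS profile in finite time and stays there, with probability 1. It needs no spectral condition and allows unbounded noise. The players have no identifiers, and they know neither their number nor any smoothness constant.

We then bound the time this takes (Theorem 1) and prove a lower bound for all algorithms (Theorem 2). In the communication model of [1], the two bounds agree up to polylogarithmic factors for all $N$ and $K$. They show that the worst-case cost of switching is governed by the roughly $K2^N$ pairs of a game and a set of players, and not by the $K^N$ configurations. Without communication, the upper bound has one more term, which depends on the strength of the interference. We show that such a dependence is unavoidable.

### A. Related Work

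The closest works are [1] and its single-game predecessor [2], which extend classical distributed power control [3], [4] to unknown rewards. We take from them the model, the idea of raising actions from zero, and the use of the upper boundary as evidence of infeasibility. Their analysis goes through a cooperative ODE. Ours uses only an order inequality and concentration.

QoS guarantees for finitely many actions are studied in [5], with communication over a graph, and in [6], for multiplayer bandits. Both concern time-averaged rewards. Communication-free constraint satisfaction [7] and trial-and-error power control [8] work with finite action sets and a reliable indication of satisfaction. Our sleeping and awake players resemble the content and discontent players of [9].

Signaling through rewards is an established idea in multiplayer bandits [10], [11] and in power control [12]. Ranking anonymous users by random names is also known (see [13]), and we list the names by tree splitting [14]. Two further difficulties arise here. A player that has stopped must still be able to hear the others, although interference may vanish at the boundary of the action set. Also, players that move under noise must agree on a moment at which all of them were satisfied.

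Our climb is a noisy form of the iteration to the least fixed point of a monotone map, whose noiseless complexity is discussed in [15]. For one player, the order $\delta^{-3}$ is the familiar one for Lipschitz bandits [16]. Multi-agent Lipschitz bandits with collisions are treated in [17]. Our lower bound combines the averaging argument of [18] with a family of games in which $N$ players cannot search in parallel. Working with subsets in place of assignments is familiar from exact graph coloring [19].

### B. Notation

Vectors are bold, and inequalities between them hold componentwise. A scalar added to or compared with a vector acts on every component. The vector $\mathbf x_{-m}$ omits player $m$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors that are polylogarithmic in their argument.

## II. PROBLEM FORMULATION

The players $1,\dots,N$ share a clock. At step $t\ge0$, player $n$ picks a game $g_n(t)\in\{1,\dots,K\}$ and an action $x_n(t)\in[0,B_n]$. It observes only
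$$y_n(t)=u_n(\mathbf g(t),\mathbf x(t))+M_n(t).$$
We call $\mathbf g$ the *configuration*. Let $\mathcal X=\prod_n[0,B_n]$, with interior $\mathcal X^{\rm o}$, and let $B=\max_nB_n$. Player $n$ has a target $\lambda_n\ge0$, and $v_n=u_n-\lambda_n$ is its *surplus*.

Let $\mathcal F_t$ be generated by all observations before step $t$ and all random choices up to and including the play at step $t$.

**Assumption 1.** *There is $\sigma_0>0$ such that $\mathbb E[e^{sM_n(t)}\mid\mathcal F_t]\le e^{s^2\sigma_0^2/2}$ for all real $s$ and all $n,t$.*

By Hoeffding's lemma, this includes bounded martingale difference noise.

**Assumption 2.** *For a given $\delta>0$, there exist $\mathbf g$ and $\mathbf x\in\mathcal X$ with $\mathbf u(\mathbf g,\mathbf x)\ge\boldsymbol\lambda+\delta$.*

We call any such $\mathbf g$ *feasible*. Assumption 2 follows from [1, Assumption 2(a)]. We do not use the spectral condition [1, Assumption 2(b)].

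The *settling time* $T$ is the first step from which the play is forever equal to one profile $(\hat{\mathbf g},\hat{\mathbf x})$ with
$$\boldsymbol\lambda\le\mathbf u(\hat{\mathbf g},\hat{\mathbf x})\le\boldsymbol\lambda+\delta. \tag{1}$$
If there is no such step, $T=\infty$. For comparison, Meta-ToP draws a random vector in $[\boldsymbol\lambda,\boldsymbol\lambda+\delta]$, and its rewards approach that vector in the limit. We ask for a point in the same box, without fixing it in advance, and we ask that it be reached in finite time.

### A. Meta Tug-of-War Games

**Definition 1** ([1]). In a **Meta-ToW game**, each $u_n(\mathbf g,\cdot)$ is nonnegative and continuously differentiable on $\mathcal X$, and vanishes when $x_n=0$. For $m\ne n$, the derivative $\partial u_n/\partial x_m$ is negative on $\mathcal X^{\rm o}$ if $g_m=g_n$, and is zero otherwise.

**Definition 2.** The game is **local** if $u_n$ is determined by $g_n$, the set $S=\{m:g_m=g_n\}$, and the actions of the players in $S$. We call $(g_n,S)$ a *group*.

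Locality says that a player is unaffected by how outsiders are divided among the other games. All examples in [1] are local. We use locality only to improve the time bound.

Three quantities enter our bounds. The algorithm uses none of them.

*Slope.* Let $L$ be an upper bound on all the derivatives $\partial u_n/\partial x_n$. Since $u_n$ is nonincreasing in the other actions,
$$\mathbf x\le\mathbf z\quad\Longrightarrow\quad u_n(\mathbf g,\mathbf z)\le u_n(\mathbf g,\mathbf x)+L(z_n-x_n). \tag{2}$$
In particular $u_n\le Lx_n$, so $LB_n\ge\lambda_n+\delta$.

*Search size.* Let $\alpha$ be the fraction of configurations that are feasible. Put $\Gamma=\min\{1/\alpha,\,K2^N\}$ for a local game, and $\Gamma=1/\alpha$ otherwise. If $K=1$, then $\Gamma=1$.

*Interference.* Put $a=\delta/20$ and
$$Q_0=\prod_n\Big[\frac{\lambda_n+a}{4L},\ B_n-\frac aL\Big].$$
The $n$-th interval contains $B_n/4$ and $B_n/2$. A compact box $Q$ is *admissible* if $Q_0\subseteq Q\subset\mathcal X^{\rm o}$. For such a box, define
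$$\gamma(Q)=\min\Big[u_n\big(\mathbf g,(B_m/4,\mathbf x_{-m})\big)-u_n\big(\mathbf g,(B_m/2,\mathbf x_{-m})\big)\Big],$$
where the minimum is over $\mathbf x\in Q$, $m\neq n$, and $\mathbf g$ with $g_m=g_n$. Definition 1 and compactness give $\gamma(Q)>0$. For $N=1$ we set $\gamma(Q)=\infty$. We write $\gamma=\gamma(Q_0)$.

## III. APPLICATIONS

We illustrate these quantities on two examples from [1].

### A. Multi-Channel Power Control

Here the games are channels, the actions are transmit powers, and
$$u_n=\frac{c_{n,n}x_n}{N_0+\sum_{m\ne n:\,g_m=g_n}c_{m,n}x_m},$$
with positive gains $c_{m,n}$ and noise power $N_0$. The game is local, and we can take $L=\max_nc_{n,n}/N_0$. Since $x_n\ge\lambda_n/(4L)$ on $Q_0$,
$$\gamma\ge\min_{m\ne n}\frac{c_{n,n}c_{m,n}\lambda_nB_m}{16L\big(N_0+\sum_{l\ne n}c_{l,n}B_l\big)^2}.$$
For positive targets, $\gamma$ thus stays bounded away from zero as $\delta\to0$, and the cost of signaling in Theorem 1 is a lower-order term.

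### B. Activation in Sensor Networks

Here $K=1$, and $x_n\in[0,1]$ is the probability that sensor $n$ is off. Whenever the rewards satisfy Definition 1, we obtain QoS without communication with probability 1, where [1] obtains it with high probability. This example also shows why the boundary needs care. A sensor that is always off sends no packets, so it cannot notice anything the others do.

## IV. THE SILENT TUG-OF-PEACE ALGORITHM

A player is either *asleep* or *awake*. A sleeper keeps its game and action fixed and only monitors its reward. Awake players try to wake the sleepers, and then search for a profile at which everyone can sleep.

The common inputs are $K$, $\delta$, a nominal noise level $\sigma\ge\delta$, and an integer $p_0\ge\max\{8,\log_2K\}$. Time is divided into stages $p=p_0,p_0+1,\dots$. In stage $p$ we write
$$W=2^p,\qquad \ell_j=\lceil W/j\rceil,\qquad r_p(\ell)=\sigma p\sqrt{2/\ell},\qquad \epsilon_p=r_p(W),\qquad b=\lceil2\sigma^2p^2/a^2\rceil.$$
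The number $r_p(\ell)$ is a confidence radius for an average of $\ell$ observations, and $r_p(b)\le a$. The lengths $\ell_1,\dots,\ell_W$ sum to at most $W(2+p\ln2)\le pW$, while the first $J$ of them are all at least $W/J$. This lets one fixed timetable serve every value of the unknown parameters.

### A. Building Blocks

**Poll.** A poll of length $\ell$ in game $k$ takes $2\ell$ steps. Each *caller* joins game $k$ and plays $B_n/4$ for $\ell$ steps, then $B_n/2$ for $\ell$ steps. A *listener* in game $k$ keeps its action fixed. It records a call if its first average observation exceeds its second by more than $2r_p(\ell)$. Callers always record a call. Except during the wake-up, polls take place in game 1, and every awake player that is not calling listens there with action $B_n/2$.

**Census.** Each player draws a uniform label of $p^2$ bits. The awake players list the labels by breadth-first search from the empty prefix, using polls of lengths $\ell_1,\dots,\ell_W$. For each proper prefix found so far, two polls test its two one-bit extensions. A player calls if its label begins with the string being tested. Each player thus obtains the number $\hat N$ of labels and the rank of its own.

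**Climb.** A climb at level $i$ and of length $\ell$ has $F=\lfloor\ell/b\rfloor$ blocks of $b$ steps, during which nobody changes game. Climber $n$ uses the increment $h_n=B_n/q$, where $q=\lfloor F/(2\hat N)\rfloor$. It has a *cap*, which is $B_n$ unless stated otherwise and is always a multiple of $h_n$.

The climber starts at 0 and keeps its action fixed within each block. It is *low* in a block if its average observation there is below $\lambda_n+ia$. After such a block it adds $h_n$ to its action, unless it is already at its cap, in which case it is *stuck*. If $q=0$, it plays 0 and counts as stuck. A block is *quiet* if no climber is low in it.

**Selection.** The last block of a climb need not be quiet, because noise may cause a late move that starts a cascade. The players therefore look back for a quiet block. After the climb, each player draws $p^2$ independent uniform indices from $\{1,\dots,F\}$. Using polls of lengths $\ell_1,\dots,\ell_W$, the player of rank 1 announces its indices one at a time, each in binary with $p$ polls. After each index comes one more poll, in which the players that were low in that block call. The first index that draws no call is selected, and each player retrieves the action it played in that block.

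**Trials.** Trial $j$ is a climb of length $\ell_j$, followed by a poll of length $\ell_j$ in which the stuck players call. It is *accepted* if no call is recorded. There are two kinds.

- In a *full trial*, all awake players climb at level 13.
- In the *group trial* for $(k,S)$, the players with ranks in $S$ climb in game $k$ at level 17. The other awake players play 0 in another game.

If $K\ge2$, let $D=K(2^{\hat N}-1)$. Trials $2,4,\dots,2D$ are the group trials for all $(k,S)$ with $S$ nonempty, in lexicographic order. Trial $2D+2$ is a full trial in the lexicographically first configuration whose groups were all accepted, if there is one. Every other trial, and every trial when $K=1$, is a full trial in which the players draw their games independently and uniformly.

### B. The Algorithm and Its Guarantees

---

**Algorithm 1: Silent Tug-of-Peace**

**Initialization:** All players are awake.

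**In stage $p=p_0,p_0+1,\dots$** (only awake players perform steps 2–5):

1. *Wake-up.* For $k=1,\dots,K$, hold a poll of length $\lceil W/K\rceil$ in game $k$. All awake players call, and the sleepers in game $k$ listen. After the last poll, every sleeper that recorded a call wakes up.
2. *Census.* Obtain $\hat N$ and a rank.
3. *Search.* Run trials $1,\dots,W$, stopping at the first accepted full trial. Let $\hat g_n$ be the game used in it.
4. *First climb.* Climb in game $\hat g_n$ at level 9 with length $W$, and run a selection to obtain $z_n$. Then play $(\hat g_n,z_n)$ for $W$ steps. The player is *certified* if its average observation over these steps is at least $\lambda_n+7a$.
5. *Second climb.* Climb in game $\hat g_n$ at level 3 with length $W$ and cap $z_n$, and run a selection to obtain $\hat x_n$.
6. *Check.* Every player plays its current $(\hat g_n,\hat x_n)$ for $W$ steps. It *passes* if it is asleep or certified, $0<\hat x_n<B_n$, and its average of $y_n-\lambda_n$ lies in $[a+9\epsilon_p,\ 7a-9\epsilon_p]$. Those that pass begin the next stage asleep, and the others begin it awake.

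**End**

---

Every procedure occupies its full scheduled time, and an awake player with nothing to do plays 0. Each player acts on the poll outcomes that it recorded, right or wrong. If a procedure gives it no valid result, it uses the relevant default: $\hat N=1$, rank 1, game 1, or action 0.

The purpose of climbing twice is to keep sleepers away from the boundary, where they might be unable to hear. This works even when the polls fail.

Define
$$H=\frac{\Gamma NLB\sigma^2}{\delta^3}+\frac{(\Gamma+N+K)\sigma^2}{\gamma^2}. \tag{3}$$

**Theorem 1.** *In every Meta-ToW game satisfying Assumptions 1 and 2, Algorithm 1 has the following properties.*

*(a) For any $\sigma\ge\delta$, whatever the true noise level, $T<\infty$ with probability 1. In particular, games and actions change only finitely often.*

*(b) If also $\sigma\ge\sigma_0$, then with probability at least $1-7N^2e^{-p_0^2/2}$,*
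$$T\le C\big(p_02^{p_0}+H\log^6(2H)\big),$$
*where $C$ is an absolute constant.*

*(c) If moreover $2^{p_0}\ge2\cdot10^5p_0^5H$, then on the same event $\hat{\mathbf x}\le\mathbf x$ for every $\mathbf x$ with $\mathbf u(\hat{\mathbf g},\mathbf x)\ge\boldsymbol\lambda+\delta/3$.*

*(d) If the 1-bit broadcast of [1] is available and is used to carry the calls, then (a)–(c) hold with the second term of $H$ deleted.*

Part (a) gives the QoS and finite-switching guarantees of [1, Theorem 3] without communication or the spectral condition, and in finite time. Part (c) is the counterpart of convergence to the minimal equilibrium in [1, Theorem 1(b)], now for any $K$. A large $p_0$ plays the role of a small initial stepsize.

When only one configuration is feasible, uniform redrawing needs $K^N$ attempts on average to find it. For local games, part (b) replaces this factor by at most $K2^N$.

### C. Limits on the Speed of Convergence

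Let $\Gamma_0=K2^N$ if $K\ge2$, and $\Gamma_0=1$ if $K=1$.

**Theorem 2.** *Let $\sigma\ge8\delta$, $LB\ge160\delta$, $B_n=B$ and $\lambda_n=2\delta$. An instance below is a local Meta-ToW game with slope bound $L$ and bounded noise that satisfies Assumptions 1 and 2 with $\sigma_0=\sigma$.*

*(a) Fix $N$, $K$ and any algorithm, even a centralized one that sees all observations. For every*
$$t\le\frac{\Gamma_0NLB\sigma^2}{4\cdot10^4\,\delta^3},$$
*there is an instance with $\gamma\ge\delta/(20N)$ in which $\mathbf u(\mathbf g(t),\mathbf x(t))\ge\boldsymbol\lambda$ has probability at most $1/2$.*

*(b) Let $N=K=2$ and $0<\kappa\le\delta$. For every algorithm without communication and every $t\le\sigma^2/(6\kappa^2)$, there is an instance with $\kappa/40\le\gamma\le\kappa/8$ in which that probability is at most $2/3$.*

Local games have $\Gamma\le\Gamma_0$, and a fixed confidence level in Theorem 1(b) needs only $p_02^{p_0}=\tilde O(N+K)$. So in the communication model of [1], the optimal worst-case settling time over local games is
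$$\tilde\Theta\big(\Gamma_0NLB\sigma^2/\delta^3\big).$$

The same holds without communication over local games with $\gamma\ge\delta/(20N)$, provided that $K\ge2$ or $LB/\delta\ge N^2$. Indeed, the second term of (3) is then at most $400N^2(\Gamma_0+N+K)\sigma^2/\delta^2$. This exceeds $\Gamma_0NLB\sigma^2/\delta^3$ by a factor of at most $O(N)=O(\log\Gamma_0)$ in the first case, and $O(1)$ in the second. Theorem 2(b) shows that a term of order $\sigma^2/\gamma^2$ cannot be avoided in general.

## V. CONVERGENCE ANALYSIS

We first isolate all the randomness in one event per stage. The rest of the proof of Theorem 1 is pathwise.

### A. Analysis of the Building Blocks

For the analysis, let every player make all its random draws, whether or not it uses them. Stage $p$ is *good* if the following hold.

- **(E1)** For each $n$ and each interval $I$ of steps in the stage, the average of $M_n$ over $I$ has absolute value at most $r_p(|I|)$.
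- **(E2)** The $N$ labels are distinct.
- **(E3)** If $2\lceil p^2/\alpha\rceil\le W$, a feasible configuration is drawn for one of the first $\lceil p^2/\alpha\rceil$ odd-numbered trials.
- **(E4)** In each of the two selections, if $F\ge1$ and at least half of the blocks are quiet, then every player draws the index of some quiet block.

**Lemma 1.** *Stage $p$ lasts at most $10p2^p$ steps. With probability 1, all but finitely many stages are good. If $\sigma\ge\sigma_0$, all stages are good with probability at least $1-7N^2e^{-p_0^2/2}$.*

*Proof.* The wake-up takes at most $4W$ steps, since $K\le W$. The remaining steps take $4W+9\sum_j\ell_j$. The total is deterministic and at most $8W+9pW\le10pW\le4^p$. So the stage contains at most $16^p$ intervals.

By Assumption 1 and the Chernoff bound, (E1) fails with probability at most $2N16^pe^{-p^2\sigma^2/\sigma_0^2}$. The events (E2) and (E3) fail with probabilities at most $N^22^{-p^2}/2$ and $e^{-p^2}$. The indices are drawn after the climb, so (E4) fails with probability at most $2N2^{-p^2}$. Hence the stage fails to be good with probability at most
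$$2N16^pe^{-p^2\sigma^2/\sigma_0^2}+4N^22^{-p^2}.$$
This is summable for every $\sigma>0$, and the Borel–Cantelli lemma applies. For $\sigma\ge\sigma_0$ and $p\ge8$ it is at most $6N^2e^{-p^2/2}$. Summing over $p\ge p_0$ gives the last claim. ∎

**Lemma 2.** *Consider a poll of length $\ell$ in a good stage, during which all non-callers keep their games and actions fixed. If nobody calls, no listener records a call. If somebody calls, all actions lie in an admissible box $Q$, and $\ell>32\sigma^2p^2/\gamma(Q)^2$, then every listener records a call.*

*Proof.* By (E1), the difference of a listener's two averages is within $2r_p(\ell)$ of the difference of its true rewards. Without callers, the latter is zero. With callers, it is at least $\gamma(Q)>4r_p(\ell)$, as we see by raising their actions one at a time. ∎

**Lemma 3.** *Consider a climb at level $i$, in configuration $\mathbf g$, in a good stage.*

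*(a) Let $\mathbf z\in\mathcal X$ satisfy $v_n(\mathbf g,\mathbf z)\ge(i+3)a$. If player $n$ is low in a block with profile $\mathbf x\le\mathbf z$, then $x_n<z_n-2a/L$.*

*Suppose further that all climbers have $\hat N=N$, all other players play 0, and the length is at least $2NbLB/a$.*

*(b) If $v_n(\mathbf g,\mathbf z)\ge(i+3)a$ for every climber, then $\mathbf x\le\mathbf z$ in every block. If also each climber's cap is at least $z_n$, then nobody is stuck.*

*(c) If nobody is stuck, at least half of the blocks are quiet. In a quiet block, every climber has $(i-1)a\le v_n\le(i+3)a$.*

*Proof.* Block averages are accurate to within $a$. So a low climber has $v_n<(i+1)a$, and a climber that is not low has $v_n\ge(i-1)a$.

(a) By (2), $L(z_n-x_n)\ge v_n(\mathbf g,\mathbf z)-v_n(\mathbf g,\mathbf x)>2a$.

(b) The bound on the length gives $q\ge\lfloor LB/a\rfloor\ge LB/(2a)$, so $h_n\le2a/L$. The climb starts below $\mathbf z$. By (a), a player moves only from below $z_n-2a/L$, so it stays below $z_n$. Induction gives the first claim. By (a) again, no player is low at an action of at least $z_n$.

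(c) Each block that is not quiet causes an increment, and there are at most $Nq\le F/2$ increments. The lower bound on $v_n$ was noted above. For the upper bound, a player that has not yet moved has $v_n=-\lambda_n\le0$. Otherwise, let $\mathbf x'\le\mathbf x$ be the profile in the block that caused its latest move. Then (2) gives $v_n(\mathbf g,\mathbf x)\le v_n(\mathbf g,\mathbf x')+Lh_n<(i+3)a$. ∎

### B. Analysis of the Silent Tug-of-Peace Algorithm

The next lemma does not assume that polls are correct or that the players agree on anything.

**Lemma 4.** *Let stage $p$ be good.*

*(a) If an awake player $n$ passes the check, then $\hat x_n$ lies in the $n$-th interval of $Q_0$.*

*(b) If all players pass the check and all later stages are good, then the profile satisfies (1) and never changes again.*

*Proof.* By (E1), a player that passes has
$$a+8\epsilon_p\le v_n(\hat{\mathbf g},\hat{\mathbf x})\le7a-8\epsilon_p. \tag{4}$$
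In particular $\epsilon_p\le a$.

(a) From (4) and $u_n\le Lx_n$ we get $\hat x_n\ge(\lambda_n+a)/L$.

Let $\mathbf z$ be the profile held at the end of step 4, including the actions of the sleepers. Player $n$ is certified, so $v_n(\hat{\mathbf g},\mathbf z)\ge7a-\epsilon_p\ge6a$. Throughout the second climb the configuration is $\hat{\mathbf g}$, and the caps keep the profile below $\mathbf z$. Since $\hat x_n>0$, player $n$ was low in some block of that climb with action $\hat x_n-h_n$. Lemma 3(a) with $i=3$ gives
$$\hat x_n-h_n<B_n-2a/L.$$
Both $\hat x_n$ and $B_n$ are multiples of $h_n$, and $\hat x_n<B_n$, so $\hat x_n+h_n\le B_n$. Adding the two inequalities gives $\hat x_n<B_n-a/L$.

(b) Inequality (4) implies (1). Suppose everyone is asleep at this profile when a stage $p'>p$ begins. Nobody calls, so nobody wakes, by Lemma 2. For $p\ge8$ we have $\epsilon_{p+1}/\epsilon_p=(1+1/p)/\sqrt2<0.8$, so $8\epsilon_p\ge10\epsilon_{p'}$. By (4) and (E1), every player passes the check of stage $p'$. Induction completes the proof. ∎

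For an admissible $Q$, let $H(Q)$ be (3) with $\gamma(Q)$ in place of $\gamma$. Call stage $p$ *long for $Q$* if
$$2^p\ge2\cdot10^5p^5H(Q).$$
Since $2^p/p^5$ increases to infinity for $p\ge8$, some stage is long, and so are all later ones.

**Lemma 5.** *Let stage $p$ be good and long for $Q$. Suppose that at its start somebody is awake, and each sleeper's action lies in its interval of $Q$. Then all players pass the check. Moreover, $\hat{\mathbf x}\le\mathbf x$ whenever $\mathbf v(\hat{\mathbf g},\mathbf x)\ge6a$.*

*Proof.* Put $J=\max\{4p^2\Gamma,\,2Np^2,\,2p^3,\,K\}$, so that $J\le4p^3(\Gamma+N+K)$. We have $H(Q)\ge\Gamma N\sigma^2/\delta^2\ge\Gamma N$ and $b\le3\sigma^2p^2/a^2$. Since the stage is long and $K\le W$,
$$J\le W,\qquad \frac WJ>\frac{32\sigma^2p^2}{\gamma(Q)^2},\qquad \frac{W}{4p^2\Gamma}\ge\frac{2NbLB}{a},\qquad 10\epsilon_p\le a. \tag{5}$$

*Wake-up and census.* By (5) and Lemma 2, each sleeper records a call during the poll in its own game. So everyone is awake after step 1. From then on, every poll with index at most $J$ in its procedure is recorded correctly by all players. The census needs at most $2Np^2$ polls. By (E2), all players obtain $\hat N=N$ and distinct ranks.

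*Search.* By (5), all parts of Lemma 3 apply to trials with index at most $4p^2\Gamma$, and to the climbs in steps 4 and 5. We claim that a full trial with such an index is accepted.

Suppose $\Gamma=1/\alpha$. Then (E3) supplies a full trial in a feasible configuration with index at most $2\lceil p^2/\alpha\rceil\le4p^2\Gamma$. If the search reaches this trial, it is accepted by Lemma 3(b).

Otherwise the game is local, $K\ge2$ and $\Gamma=K2^N$. Suppose the search reaches trial $2D+2\le2\Gamma$. The members of any group of a feasible configuration can all have surplus $20a$ at once. By locality and Lemma 3(b) with $i=17$, all these groups were accepted. Hence some configuration has all its groups accepted, and the players all choose the same one. By Lemma 3(c), each of its groups has actions that give all members surplus at least $16a$. By locality, these actions combine into one profile with $\mathbf v\ge16a$. Lemma 3(b) with $i=13$ shows that trial $2D+2$ is accepted. This proves the claim.

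All players therefore stop at the same trial, with configuration $\hat{\mathbf g}$. By Lemma 3(c), this configuration has a profile with $\mathbf v\ge12a$.

*First climb.* By Lemma 3(b) with $i=9$, nobody is stuck, so at least half of the blocks are quiet. The selection needs at most $p^2(p+1)\le J$ polls, and by (E4) it returns a common quiet block. Thus $\mathbf v(\hat{\mathbf g},\mathbf z)\ge8a$. Since $\epsilon_p\le a$, everyone is certified.

*Second climb and check.* Apply Lemma 3(b) with $i=3$ and this $\mathbf z$. Nobody is stuck, and again a common quiet block is selected. Lemma 3(c) gives $2a\le\mathbf v(\hat{\mathbf g},\hat{\mathbf x})\le6a$. The lower bound implies $\hat x_n>0$. By (2), $L(z_n-\hat x_n)\ge8a-6a>0$, so $\hat x_n<B_n$. The average in the check lies in $[2a-\epsilon_p,\,6a+\epsilon_p]$, which is inside the required interval by (5). So everyone passes.

The last claim of the lemma is Lemma 3(b), applied to the second climb with $\mathbf x$ in place of $\mathbf z$. ∎

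**Proof of Theorem 1(a).** By Lemma 1, with probability 1 all stages from some stage $P$ onward are good. Fix such an outcome.

The players asleep at the start of stage $P$ have actions in $(0,B_n)$, because they passed a check. Choose an admissible box $Q$ whose intervals contain these actions. By Lemma 4(a), its intervals contain the actions of the sleepers at the start of every later stage as well.

Let $p\ge P$ be long for $Q$. If everyone passes the check of stage $p$, then Lemma 4(b) applies. If not, somebody is awake at the start of stage $p+1$. Everyone passes the check of that stage by Lemma 5, and Lemma 4(b) applies again. In both cases the play has settled by the end of stage $p+1$. ∎

**Proof of Theorem 1(b), (c) and (d).** With the stated probability, all stages are good. Nobody is asleep initially, so the preceding argument applies with $P=p_0$ and $Q=Q_0$. Let $p_1\ge p_0$ be the first stage that is long for $Q_0$. Then
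$$T\le\sum_{p\le p_1+1}10p2^p\le40(p_1+1)2^{p_1}.$$
Either $p_1=p_0$, or minimality gives $2^{p_1}\le4\cdot10^5p_1^5H$. In the second case $p_1=O(\log(2H))$, and so $p_12^{p_1}=O(H\log^6(2H))$. This proves (b).

Under the hypothesis of (c), the first stage is long. Lemmas 5 and 4(b) give the claim, since $6a\le\delta/3$.

For (d), broadcasts make all polls correct. The second term of $H$ was used only for the second inequality of (5), which served only to ensure this. ∎

### C. Analysis of the Lower Bounds

All rewards constructed below lie in $[0,4\delta]\subseteq[0,\sigma/2]$. Given the past and the current play, let the observations be independent, take values $\pm\sigma$, and have means $u_n$. The noise is bounded, and Hoeffding's lemma gives Assumption 1 with $\sigma_0=\sigma$. For two such laws with means $u,u'\in[0,\sigma/2]$, bounding relative entropy by the $\chi^2$ divergence gives
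$$\mathrm{KL}\le\frac{(u-u')^2}{\sigma^2-u'^2}\le\frac{4(u-u')^2}{3\sigma^2}. \tag{6}$$
We also use Pinsker's inequality, $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$.

Put $w=20\delta/L$ and $d=\lfloor B/(2w)\rfloor$. Since $LB\ge160\delta$, we have $d\ge4$ and $d-1\ge LB/(80\delta)$. For $l=1,\dots,d$, define:

- the cell $I_l=((2l-1)w,\,2lw)$;
- the bump $\varphi_l(x)$, equal to $\sin^2(\pi x/w)$ on $I_l$ and to 0 elsewhere;
- a nonincreasing $C^1$ function $\psi_l$, equal to 1 on $[0,(2l-2)w]$ and to 0 on $[(2l-1)w,B]$.

Let $\rho(x)=1-e^{-Lx/(2\delta)}$. Then $3\delta\varphi_l'\le L/2$ and $\delta\rho'\le L/2$. On $Q_0$ we have $x_n\ge\delta/(2L)$, so $\rho(x_n)>1/5$.

**Proof of Theorem 2(a).** *A reference game.* For player $n$ in a group $(k,S)$, set
$$u_n=3\delta f_n+\delta\rho(x_n)\Big(1-\frac1{NB}\sum_{m\in S\setminus\{n\}}x_m\Big). \tag{7}$$
If $1\notin S$, let $f_n=\varphi_1(x_n)$.

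If $1\in S$, list the members of $S$ as $n_1<\dots<n_s$. For $1\le l\le d$ and $1\le i\le s$, the *position* $j=s(l-1)+i$ has owner $o(j)=n_i$ and cell index $l(j)=l$. The owner *occupies* $j$ if its action lies in $I_{l(j)}$. Define
$$\Psi_i=\prod_{i<j\le sd}\psi_{l(j)}(x_{o(j)}),\qquad f_n=\sum_{j:\,o(j)=n}\varphi_{l(j)}(x_n)\,\Psi_{j+s-2},$$
where an empty product is 1. Then $0\le\Psi_i\le\Psi_{i+1}\le1$, and $\Psi_i=0$ if a position larger than $i$ is occupied.

*The instances.* Let $\Theta$ be the set of triples $\theta=(k,S,j^*)$ with $1\in S$ and $1\le j^*\le|S|(d-1)+1$. When $K=1$, we allow only $S=\{1,\dots,N\}$. Instance $\theta$ differs from the reference game in one term: in the group $(k,S)$, the summand $j=j^*$ uses $\Psi_{j^*+s-1}$ in place of $\Psi_{j^*+s-2}$. Since $\sum_{S\ni1}|S|=2^{N-2}(N+1)$,
$$|\Theta|\ge\frac{(d-1)\Gamma_0N}{4}\ge\frac{\Gamma_0NLB}{320\,\delta},\qquad\text{and also}\qquad|\Theta|\ge d\ge4. \tag{8}$$

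In each instance, $f_n$ is $C^1$, takes values in $[0,1]$, vanishes at $x_n=0$, and is nonincreasing in the other actions. The second term of (7) makes the interference strict and gives $\gamma\ge\delta/(20N)$. The cells are disjoint and each $\Psi_i$ is nonincreasing in every action, so $\partial u_n/\partial x_n\le L$. Each instance is thus a local Meta-ToW game with slope bound $L$.

To check Assumption 2, place $S$ in game $k$. The positions $j^*,\dots,j^*+s-1$ have distinct owners. Put each owner at the center of the corresponding cell. Any larger position lies in a higher cell than the one its owner uses, so $\Psi_i=1$ for all $i\ge j^*+s-1$. Hence $f_n=1$ on $S$. Place the remaining players in another game, at the center of $I_1$. Then every player has $u_n\ge3\delta=\lambda_n+\delta$.

*No profile serves two instances.* Suppose a profile meets all targets in instance $\theta$. By (7), $u_n\ge2\delta$ forces $f_n>0$. So each of the $s$ members of player 1's group occupies exactly one position. Let $j$ be the least of these positions. The largest is at least $j+s-1$, so $\Psi_{j+s-2}=0$. The owner of $j$ can then have $f_n>0$ only if summand $j$ is the modified one. Thus $\theta$ consists of player 1's group and this $j$, and is determined by the profile.

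It follows that the events $E_\theta$, that the play at step $t$ meets all targets of instance $\theta$, are pairwise disjoint.

*Information per step.* Fix any profile. Instance $\theta=(k,S,j^*)$ differs there from the reference game only if $(k,S)$ is player 1's group. In that case only one reward differs, by an amount
$$0\le\Delta_\theta\le3\delta\,(\Psi_{j^*+s-1}-\Psi_{j^*+s-2}).$$
These bounds telescope over $j^*$, so $\sum_\theta\Delta_\theta\le3\delta$ and $\sum_\theta\Delta_\theta^2\le9\delta^2$.

Let $P_0$ and $P_\theta$ be the laws of the history up to the play at step $t$, in the reference game and in instance $\theta$. The chain rule and (6) give
$$\sum_\theta\mathrm{KL}(P_0\|P_\theta)\le12\,t\delta^2/\sigma^2.$$
By disjointness, Pinsker's inequality and Jensen's inequality,
$$\frac1{|\Theta|}\sum_\theta P_\theta(E_\theta)\le\frac1{|\Theta|}+\sqrt{\frac{6t\delta^2}{\sigma^2|\Theta|}}\le\frac14+\frac14,$$
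where the last step uses (8) and the bound on $t$. So some instance has $P_\theta(E_\theta)\le1/2$. ∎

**Proof of Theorem 2(b).** For $\theta\in\{1,2\}$, let $f_1=\varphi_1(x_1)$ and $f_2=\varphi_1(x_2)\,\mathbb I\{g_2=\theta,\ g_1\ne\theta\}$. Set
$$u_n=3\delta f_n+\kappa\rho(x_n)\Big(1-\mathbb I\{g_1=g_2\}\frac{x_{3-n}}{2B}\Big).$$
Both games are local Meta-ToW games with slope bound $L$ and $\kappa/40\le\gamma\le\kappa/8$. Assumption 2 holds with player 2 alone in game $\theta$ and both actions at the center of $I_1$. Player 2 can meet its target only if $g_1\ne\theta$.

Condition on player 1's own random choices and past observations, which determine its current action $x_1$. In both instances, its next observation takes values $\pm\sigma$, with a conditional mean in $[3\delta\varphi_1(x_1),\,3\delta\varphi_1(x_1)+\kappa]$. By (6) and the chain rule, the two laws of its history up to the play at step $t$ have relative entropy at most $4t\kappa^2/(3\sigma^2)\le2/9$. Pinsker's inequality gives
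$$P_1(g_1(t)=2)+P_2(g_1(t)=1)\le4/3.$$
One of the two terms is therefore at most $2/3$. ∎

## VI. CONCLUSIONS

We showed that players in a Meta-ToW game need no communication to meet their QoS requirements with probability 1. The interference that defines these games is enough to coordinate a search and to end it in finite time. We also found the worst-case settling time for local games up to polylogarithmic factors, and showed that a central controller is essentially no faster unless the interference is very weak.

Several questions remain. We have not optimized the constants or the power of the logarithm, and we count steps of play, not local computation. Theorem 2(b) does not show that the factor $\Gamma+N+K$ in the second term of (3) is necessary. Special families such as power control may admit faster algorithms than the worst case. Finally, our algorithm, like those of [1], relies on a common clock.
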